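# A Short Proof of Consistency for Classification with Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits least squares classification from pairwise constraints, which record only whether two examples share a label. Zhang and Yan (2007) showed that the population least squares solution for such pairs is the outer product of the solution for labeled examples with itself. We give a short proof of their theorem, under the same assumptions, by holding one example of the pair fixed at a time. The proof uses no Kronecker products or duplication matrices, and it never evaluates the moments of the pairwise features. It also establishes the nonsingularity that the original proof leaves to the reader. Consistency up to sign follows as a corollary.

## 1. Introduction

A learner may be told which pairs of examples belong together without being told any of their labels. Zhang and Yan (2007) found that this is enough to recover the least squares classifier up to sign. Their method regresses the product of two labels on symmetrized products of the features, and then extracts a leading eigenvector. Their main theorem justifies the second step: the population regression coefficients form a matrix of rank at most one, whose factor is the desired classifier.

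Their proof derives separate formulas for the three terms of the pairwise normal equations, using the calculus of duplication matrices and Kronecker products. We show that none of these formulas is needed. The ordinary normal equations say that a label may be replaced by its least squares prediction whenever it is averaged against a linear function of the example. The pairwise features are linear in each example, so this replacement can be made twice, and the result is the pairwise normal equations.

Sections 2 and 3 fix the notation, and Section 4 contains the proof. Section 5 compares it with earlier work, including the classical source of the idea of treating one variable at a time.

## 2. Review

Let $(X,Y)\sim P_{X,Y}$, with $X\in\mathbb R^p$ and $Y\in\{\pm1\}$. Suppose that $\mathbb E[XX^T]$ is finite and nonsingular, which is exactly what is needed to define

$$
\beta^{ls}=\mathbb E[XX^T]^{-1}\mathbb E[XY]. \tag{1}
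$$

The function $f(x)=x^T\beta^{ls}$ is the optimal linear predictor for the squared loss. We do not require $X$ to be centered or scaled.

Every linear map $\ell(x)=\mathbf Mx$, scalar or vector valued, satisfies

$$
\mathbb E[\ell(X)\,Y]=\mathbb E[\ell(X)\,f(X)], \tag{2}
$$

$$
\ell(X)=0\ \text{ almost surely}\quad\Longrightarrow\quad \ell=0. \tag{3}
$$

Indeed, (2) is the equation $\mathbb E[XY]=\mathbb E[XX^T]\beta^{ls}$ multiplied by $\mathbf M$. For (3), if $\mathbf MX=0$ almost surely, then $\mathbf M\,\mathbb E[XX^T]=0$, so $\mathbf M=0$.

## 3. The Method

We recall the construction of Zhang and Yan. For a symmetric $p\times p$ matrix $\mathbf A=[a_{jk}]$, the vector $\mathsf{vech}(\mathbf A)$ lists the entries $a_{jk}$ with $j\le k$. This identifies the symmetric matrices with $\mathbb R^{p(p+1)/2}$. For $u,v\in\mathbb R^p$, write $u\circ v=uv^T$. The vector $\overline{\mathsf{vech}}(u\circ v)$ has the entry $u_jv_j$ in position $(j,j)$ and the entry $u_jv_k+u_kv_j$ in position $(j,k)$ for $j<k$. It is therefore linear in $u$ and linear in $v$, and

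$$
\overline{\mathsf{vech}}(u\circ v)^T\,\mathsf{vech}(\mathbf A)
=\sum_j a_{jj}u_jv_j+\sum_{j<k}a_{jk}(u_jv_k+u_kv_j)
=u^T\mathbf Av. \tag{4}
$$

The data are $n$ i.i.d. constraints $(x_i^L,x_i^R,\tilde y_i)$. Each comes from two independent draws from $P_{X,Y}$, whose labels are seen only through the product $\tilde y_i=y_i^Ly_i^R$. With $z_i=\overline{\mathsf{vech}}(x_i^L\circ x_i^R)$ and $\lambda_n\ge0$, the method computes

$$
\hat\theta\in\arg\min_\theta\Big\{\frac1n\sum_{i=1}^n(\tilde y_i-\theta^Tz_i)^2+\lambda_n\|\theta\|^2\Big\}.
$$

Let $s_1$ be the largest eigenvalue of $\hat\Theta=\mathsf{vech}^{-1}(\hat\theta)$, let $\mathbf u_1$ be a corresponding unit eigenvector, and put $\hat\alpha=\sqrt{\max(s_1,0)}\,\mathbf u_1$.

The sign is chosen by a vote of $m$ i.i.d. labeled examples $(x_i,y_i)$. Set $\hat s(\alpha)=+1$ if $y_i\alpha^Tx_i\ge0$ for at least $\lceil m/2\rceil$ of them, and $\hat s(\alpha)=-1$ otherwise. The output is $\hat s(\hat\alpha)\hat\alpha$.

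## 4. Analysis

The following is Theorem 1 of Zhang and Yan (2007), with the existence of the pairwise solution made explicit.

**Theorem 1.** *Let $(X^L,Y^L)$ and $(X^R,Y^R)$ be independent copies of $(X,Y)$, where $\mathbb E[XX^T]$ is finite and nonsingular. Put $\tilde Y=Y^LY^R$ and $Z=\overline{\mathsf{vech}}(X^L\circ X^R)$. Then $\mathbb E[ZZ^T]$ is finite and nonsingular, and*

$$
\theta^{ls}:=\mathbb E[ZZ^T]^{-1}\mathbb E[Z\tilde Y]=\mathsf{vech}(\beta^{ls}\circ\beta^{ls}).
$$

**Proof.** A product of two independent square-integrable variables is square-integrable, so all the expectations below are finite. By independence, conditioning on one labeled example leaves the other with distribution $P_{X,Y}$.

Given $(X^R,Y^R)$, the vector $ZY^R$ is linear in $X^L$, so (2) lets us replace $Y^L$ by $f(X^L)$. Given $(X^L,Y^L)$, the vector $Zf(X^L)$ is linear in $X^R$, so (2) lets us replace $Y^R$ by $f(X^R)$. Thus

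$$
\mathbb E[Z\,Y^LY^R]
=\mathbb E[Z\,f(X^L)\,Y^R]
=\mathbb E[Z\,f(X^L)f(X^R)]
=\mathbb E[ZZ^T]\,\mathsf{vech}(\beta^{ls}\circ\beta^{ls}), \tag{5}
$$

where the last step is (4) with $\mathbf A=\beta^{ls}\circ\beta^{ls}$.

For nonsingularity, suppose that $\mathbb E[ZZ^T]\,\mathsf{vech}(\mathbf A)=0$ for a symmetric $\mathbf A$. Multiplying by $\mathsf{vech}(\mathbf A)^T$ and using (4) gives $\mathbb E[((X^L)^T\mathbf AX^R)^2]=0$, so $(X^L)^T\mathbf AX^R=0$ almost surely. Applying (3) with $X^R$ held fixed gives $\mathbf AX^R=0$ almost surely. Applying (3) again gives $\mathbf A=0$. ■

The two examples enter this proof only through their independence, their square-integrability, and properties (2) and (3). Hence the proof also covers real square-integrable labels. It even covers two different distributions for the left and right examples, provided that (1) is defined for both and gives the same vector.

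For completeness, we derive the statistical consequences of the theorem.

**Corollary 2.** *Under the assumptions of Theorem 1, the following hold.*

*(i) If $\lambda_n\to0$, then $\min\{\|\hat\alpha-\beta^{ls}\|,\|\hat\alpha+\beta^{ls}\|\}\to0$ almost surely as $n\to\infty$.*

*(ii) Let $\varepsilon=\mathbb P(Yf(X)\le0)$. With probability at least*

$$
1-\sum_{k=\lceil m/2\rceil}^m\binom mk\varepsilon^k(1-\varepsilon)^{m-k},
$$

*we have $\hat s(\alpha)\alpha=\beta^{ls}$ for both limiting values $\alpha=\pm\beta^{ls}$.*

**Proof.** Write $\beta=\beta^{ls}$.

(i) By the strong law of large numbers and Theorem 1, almost surely the inverse below exists for all large $n$, and

$$
\hat\theta=\Big(\frac1n\sum_i z_iz_i^T+\lambda_n\mathbf I\Big)^{-1}\frac1n\sum_i z_i\tilde y_i\ \longrightarrow\ \mathsf{vech}(\beta\circ\beta).
$$

So $u^T\hat\Theta u\to(\beta^Tu)^2$ uniformly over unit vectors $u$. Taking maxima gives $s_1\to\|\beta\|^2$, and then taking $u=\mathbf u_1$ gives $(\beta^T\mathbf u_1)^2\to\|\beta\|^2$. Consequently

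$$
\min_\pm\|\hat\alpha\pm\beta\|^2=\|\hat\alpha\|^2+\|\beta\|^2-2|\beta^T\hat\alpha|\ \longrightarrow\ 0.
$$

(ii) The number $K$ of labeled examples with $y_if(x_i)\le0$ is binomial with parameters $m$ and $\varepsilon$. Suppose that $K<\lceil m/2\rceil$. Then $\beta$ receives at least $m-K\ge\lceil m/2\rceil$ votes, while $-\beta$ receives exactly $K$. Hence $\hat s(\beta)=+1$ and $\hat s(-\beta)=-1$. ■

Here $\varepsilon$ is the error rate of $\beta^{ls}$, with points on the boundary counted as errors. It takes the place of $\mathsf{err}^*$ in Corollary 2 of Zhang and Yan. We state the result this way because the minimizer of the squared loss need not minimize the classification error among linear rules. Theorem 1 does not depend on this distinction.

### 4.1. The case $p=2$

Let $\beta^{ls}=[b_1,b_2]^T$ and $r_j=\mathbb E[X_jY]$. Then

$$
Z=[X_1^LX_1^R,\ \ X_1^LX_2^R+X_2^LX_1^R,\ \ X_2^LX_2^R]^T,
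$$

and (4) reduces to the factorization

$$
Z^T[b_1^2,\ b_1b_2,\ b_2^2]^T=(b_1X_1^L+b_2X_2^L)(b_1X_1^R+b_2X_2^R)=f(X^L)f(X^R).
$$

By (2), we also have $\mathbb E[X_jf(X)]=r_j$. So $\mathbb E[Z\tilde Y]$ and $\mathbb E[Zf(X^L)f(X^R)]$ both equal $[r_1^2,\,2r_1r_2,\,r_2^2]^T$. This confirms (5) without solving for $b_1,b_2$ or writing down the $3\times3$ matrix $\mathbb E[ZZ^T]$.

## 5. Related Work

The estimator, Theorem 1 and the substance of Corollary 2 are due to Zhang and Yan (2007). Theirs is the only earlier proof of the full theorem that we know of, and we keep its natural plan of checking the normal equations and then uniqueness.

To carry out that plan, they introduce the $\mathsf{vec}$ operator, the duplication matrix, a left inverse of it, and a matrix representing $\overline{\mathsf{vech}}$, which they identify with the transpose of the duplication matrix. With four Kronecker product identities, they compute each of $\mathsf{vech}(\beta^{ls}\circ\beta^{ls})$, $\mathbb E[Z\tilde Y]$ and $\mathbb E[ZZ^T]$, and then combine the results. The single line (5) replaces all of this. They assert the nonsingularity of $\mathbb E[ZZ^T]$ without an argument, and here it comes from two uses of (3).

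Treating one variable at a time is a classical idea in tensor product approximation (de Boor, 1978). For example, fitting a tensor product surface to gridded data decomposes into a sequence of curve fits (Forsey & Bartels, 1995). In Hilbert space terms, the orthogonal projection onto a tensor product of subspaces is the tensor product of the projections. Our contribution is to apply this idea to the theorem of Zhang and Yan, where symmetrization causes no extra work because it preserves bilinearity. The proof invokes no result from that literature.

Related formulas occur in bilinear regression. Qian et al. (2015) learn similarities from the closed-form minimizer $(\mathbf X^\dagger)^T\mathbf T\mathbf X^\dagger$ of $\|\mathbf X^T\mathbf A\mathbf X-\mathbf T\|_F^2$, a formula that goes back to Penrose (1956). Taking $\mathbf T=yy^T$ gives the counterpart of Theorem 1 for all ordered pairs from a finite sample. Li and Bresler (2016) use the identity $\mathbb E[aa^T\mathbf Abb^T]=\mathbb E[aa^T]\,\mathbf A\,\mathbb E[bb^T]$ for independent vectors $a$ and $b$. This is the matrix form of the second moment calculation of Zhang and Yan, which our proof bypasses.

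Bao et al. (2022) give a different justification for learning from pairs. They relate the pairwise error of a product rule $h(x)h(x')$ exactly to the error of $h$ up to sign. In their setting the product form is imposed on the model, whereas in Theorem 1 it is the conclusion.

## 6. Conclusion and Future Work

The pairwise normal equations follow from applying the ordinary normal equations to each example in turn, and nonsingularity passes from examples to pairs in the same way. This proves the theorem of Zhang and Yan at full strength, using only bilinearity and independence. Independence within a pair is what allows one example to be held fixed. It would be useful to quantify the resulting bias when pairs are chosen in a dependent way, as happens when a user is asked about the most ambiguous ones.
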